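# A Short Convergence Proof for the Multivariate Spectral Gradient Algorithm in Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short convergence proof for Hu's multivariate spectral gradient algorithm, which minimizes a convex function through inexact values of its Moreau-Yosida regularization. Assume that the regularization is bounded below and that the run is infinite. Then the gradients tend to zero along a subsequence. If the averaging weight $\rho$ of the line search is less than 1, or if the iterates are bounded, the whole gradient sequence tends to zero and all accumulation points are optimal. Accumulation points exist if the solution set is nonempty and bounded. The proof rests on one expansion of a square and removes two hypotheses of the original theorem. That theorem was printed without the provisos above, and two examples show that it is false in that form.

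## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and possibly nonsmooth. We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

For $\lambda>0$, the Moreau-Yosida regularization of $f$ is

$$F(x)=\min_{z\in\mathbb R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}, \tag{2}$$

and $p(x)$ denotes the unique minimizer. The following textbook facts are the only results we use without proof.

**Proposition 1** (see [1, Chapter XV] and [2, Corollary 8.7.1]). *The function $F$ is finite, convex and differentiable. Its gradient $g(x)=(x-p(x))/\lambda$ belongs to $\partial f(p(x))$ and is Lipschitz continuous. The solutions of (1), the minimizers of $F$ and the zeros of $g$ form the same set. If this set is nonempty and bounded, every sublevel set of $F$ is bounded.*

In practice (2) is solved only to a tolerance $\varepsilon>0$. The computed point $p^a=p^a(x,\varepsilon)$ defines

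$$F^a(x,\varepsilon)=f(p^a)+\frac1{2\lambda}\|p^a-x\|^2,\qquad g^a(x,\varepsilon)=\frac{x-p^a}{\lambda},$$

and is required to satisfy

$$F(x)\le F^a(x,\varepsilon)\le F(x)+\varepsilon. \tag{3}$$

These inexact data give a quadratic upper bound on $F$ with no error term.

**Proposition 2.** *For all $x,h\in\mathbb R^n$ and $\varepsilon>0$,*

$$F(x+h)\le F^a(x,\varepsilon)+g^a(x,\varepsilon)^Th+\frac{\|h\|^2}{2\lambda}, \tag{4}$$

$$\|g(x)-g^a(x,\varepsilon)\|^2\le 2\varepsilon/\lambda. \tag{5}$$

*Proof.* For (4), take $z=p^a(x,\varepsilon)$ in the definition of $F(x+h)$ and expand the square. For (5), combine (3), (4) and $F(x+h)\ge F(x)+g(x)^Th$ at $h=\lambda\,(g(x)-g^a(x,\varepsilon))$. $\square$

The multivariate spectral gradient method is due to Han, Yu and Guan [3]. Following work on spectral and conjugate gradient methods for (1) [4, 5], Hu [6] applied it to $F^a$ and $g^a$ with the nonmonotone line search of Zhang and Hager [7]. Theorem 8 of [6] assumes that $F$ is bounded below, that generalized Hessians of $F$ are bounded along the iterates, and that the tolerances satisfy

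$$\varepsilon_k=o(\|x_{k+1}-x_k\|^2). \tag{6}$$

For every averaging weight $\rho\in[0,1]$, it asserts that $g(x_k)\to0$, that $\{x_k\}$ has an accumulation point, and that all accumulation points solve (1). Its proof uses a second-order Taylor expansion and two arguments by contradiction. The second of these yields only $\liminf\|g(x_k)\|=0$, and no argument is given for the existence of an accumulation point.

In this paper we use (4) to show directly that one fixed trial stepsize passes the line search test at all late iterations. No gradient error enters that estimate, and the Taylor expansion, the Hessian bound and condition (6) all become unnecessary. We obtain the full limit when $\rho<1$ or the iterates are bounded, and all three assertions, for every $\rho\in[0,1]$, when the solution set is nonempty and bounded. The printed statement cannot be proved verbatim: its second assertion can fail for any $\rho$, and the other two can fail for $\rho=1$.

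The ingredients have precedents. Bound (5) is from Fukushima and Qi [8]. The idea behind (4), that an approximate proximal point supplies a quadratic upper model, belongs to the inexact oracle framework of Devolder, Glineur and Nesterov [9]. Lemma 4 below, and its use to get a lower limit for $\rho\le1$ and a limit for $\rho<1$, follow Zhang and Hager [7]; see also [10, Lemma 2.3], whose hypotheses exclude $\rho=1$. Relative error rules on $F$ are analyzed by Lin, Mairal and Harchaoui [11] with a monotone line search, and by Khanh, Mordukhovich and Tran [12] with a fixed stepsize. Our contribution is the short route for Hu's algorithm, the convexity argument for $\rho=1$, and the examples.

Section 2 states the algorithm, Section 3 proves convergence, and Section 4 gives the counterexamples, on which the proof does not depend. Section 5 concludes.

## 2. Algorithm

We restate Algorithm 5 of [6], writing $\kappa$ for its safeguard parameter and

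$$F_k=F^a(x_k,\varepsilon_k),\qquad G_k=g^a(x_k,\varepsilon_k).$$

A superscript $i$ denotes a coordinate.

**Algorithm 3.** Choose $x_0\in\mathbb R^n$, $\sigma,\kappa\in(0,1)$, $\beta,\lambda,\delta>0$, $\gamma\ge0$, $\rho\in[0,1]$, and a strictly decreasing sequence $\tau_k\to0$ with $\tau_0\le1$. Put $\varepsilon_0=\tau_0$, $E_0=1$, $J_0=F_0$ and $\lambda_0^i=1$ for all $i$. For $k=0,1,\dots$, do the following.

*Step 1.* Stop if $G_k=0$. Otherwise put $d_k^i=-G_k^i/\lambda_k^i$ and choose

$$0<\varepsilon_{k+1}\le\tau_k\min\{1,\|G_k\|^2\}. \tag{7}$$

*Step 2.* Put $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the first $\alpha$ among $\beta,\beta/2,\beta/4,\dots$ with

$$F^a(x_k+\alpha d_k,\varepsilon_{k+1})-J_k\le\sigma\alpha\,G_k^Td_k. \tag{8}$$

*Step 3.* Put $E_{k+1}=\rho E_k+1$ and $J_{k+1}=(\rho E_kJ_k+F_{k+1})/E_{k+1}$.

*Step 4.* Put $s_k=x_{k+1}-x_k$ and $y_k=G_{k+1}-G_k+\gamma s_k$. Let $\lambda_{k+1}^i$ be $y_k^i/s_k^i$ if this is defined and positive, and $s_k^Ty_k/s_k^Ts_k$ otherwise. If the result lies outside $(\kappa,1/\kappa)$, replace it by $\delta$.

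*Remarks.* (i) As in [6], the convergence theorem concerns runs that generate an infinite sequence.

(ii) All we need from Step 4 is that $1/c\le\lambda_k^i\le c$, where $c=\max\{1/\kappa,\delta,1/\delta\}$. With $q_k=-G_k^Td_k$, this gives

$$\|G_k\|^2\le c\,q_k,\qquad \|d_k\|^2\le c\,q_k. \tag{9}$$

## 3. Global Convergence

Fix an infinite run of Algorithm 3 and put $\Delta_k=J_k-F_{k+1}$. We make one assumption throughout this section.

**Assumption A.** $F$ is bounded below.

**Lemma 4.** *The sequence $\{J_k\}$ is nonincreasing, $F_k\le J_k$ and $\Delta_k\ge0$ for all $k$, and $\sum_k\Delta_k/E_{k+1}<\infty$.*

*Proof.* By (8), $\Delta_k\ge\sigma\alpha_kq_k\ge0$. Step 3 says that $J_{k+1}=J_k-\Delta_k/E_{k+1}$ with $E_{k+1}\ge1$. Hence $\inf F\le F_{k+1}\le J_{k+1}\le J_k$, and the series telescopes. $\square$

**Lemma 5.** *Along any subsequence on which $\Delta_k\to0$, we have $d_k\to0$ and $g(x_k)\to0$.*

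*Proof.* Fix a trial stepsize $t=\beta2^{-j}$ with $ct/(2\lambda)<1-\sigma$. By (3), (4) and $F_k\le J_k$, and then by (7) and (9),

$$
\begin{aligned}
F^a(x_k+td_k,\varepsilon_{k+1})-J_k&\le-tq_k+\frac{t^2}{2\lambda}\|d_k\|^2+\varepsilon_{k+1}\\
&\le-\Big(1-\frac{ct}{2\lambda}-\frac{c\tau_k}{t}\Big)tq_k.
\end{aligned}\tag{10}
$$

For all large $k$ the bracket exceeds $\sigma$, so $t$ satisfies (8). Then $\alpha_k\ge t$, and therefore $\Delta_k\ge\sigma tq_k$. The claim follows from (9), (5) and $\varepsilon_k\to0$. $\square$

**Theorem 6.** *Let Assumption A hold and let $\{x_k\}$ be an infinite sequence generated by Algorithm 3, with any $\rho\in[0,1]$.*

*(i) We have $\liminf_{k\to\infty}\|g(x_k)\|=0$.*

*(ii) If $\rho<1$ or $\{x_k\}$ is bounded, then $\lim_{k\to\infty}\|g(x_k)\|=0$ and every accumulation point of $\{x_k\}$ solves (1).*

*(iii) If the solution set of (1) is nonempty and bounded, then $\{x_k\}$ is bounded. Hence it has an accumulation point, and the conclusions of (ii) hold.*

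*Proof.* (i) Since $E_{k+1}\le k+2$, Lemma 4 gives $\liminf\Delta_k=0$. Apply Lemma 5.

(ii) It suffices to show that $\Delta_k\to0$. Lemma 5 then gives $g(x_k)\to0$, and by continuity $g$ vanishes at every accumulation point.

If $\rho<1$, then $E_k\le1/(1-\rho)$, so $\Delta_k\to0$ by Lemma 4.

If $\{x_k\}$ is bounded, take a subsequence on which $\Delta_k\to0$ and $x_k\to\bar x$. By Lemma 5, $g(\bar x)=0$ and, since $\alpha_k\le\beta$, also $x_{k+1}\to\bar x$. Thus $J_k=F_{k+1}+\Delta_k\to F(\bar x)=\min F$ on this subsequence, and by monotonicity on the whole sequence. Hence $0\le\Delta_k\le J_k-\min F\to0$.

(iii) By (3) and Lemma 4, $F(x_k)\le J_0$ for all $k$. Apply Proposition 1. $\square$

## 4. Counterexamples

The following examples show that the provisos in (ii) and (iii) cannot be deleted, even under all the hypotheses of [6, Theorem 8]. In both, $F\ge0$. The Hessian bound is automatic because $g$ is Lipschitz continuous, and we verify (6).

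**Example 7** (no accumulation point). Let $f(x)=e^x+\max\{x,0\}$ on $\mathbb R$. Take any parameters and exact evaluations $p^a=p$. Since $g(x)\in\partial f(p(x))$ is positive, the algorithm never stops. Each line search terminates, because (10) now holds without its tolerance terms. The iterates do not depend on the tolerances, so these can be chosen to satisfy (6) and (7).

The sequence $\{x_k\}$ decreases. A finite limit would be a zero of $g$ by Theorem 6(i), so $x_k\to-\infty$.

**Example 8** (a nonoptimal accumulation point when $\rho=1$). Write $x=(u,w)\in\mathbb R\times\mathbb R^2$, let $b=(0,1)$, and put

$$f(u,w)=\tfrac12u^2+\phi(w),\qquad \phi(w)=\|w\|-b^Tw.$$

The minimum value $0$ is attained on a ray. Take

$$\lambda=\rho=\tau_0=1,\qquad\beta=\gamma=2,\qquad\delta=\kappa=\tfrac12,\qquad\sigma=\tfrac14.$$

We prescribe a sequence that visits $(-1,0,0)$ infinitely often, and then check that it is a run of the algorithm. Between visits it waits at distant points where $F>1$ and $g$ is small, which keeps the average $J_k$ above 1.

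*The sequence.* Split the indices $k\ge1$ into consecutive blocks, one for each $\eta=2^{-m}$ with $m=m_0,m_0+1,\dots$, the block having length $N=\eta^{-10}$. All $O$-constants below are absolute, and $m_0$ is a sufficiently large absolute constant. For each block let $v\in\mathbb R^2$ be the vector with positive coordinates such that $\|v\|=\eta^{-4}$ and $\phi(v)=1+\eta$. The symbols $\eta,N,v$ always refer to the block containing $k$.

If $k$ has position $j\in\{0,\dots,N-1\}$ in its block, put

$$\theta_k=\min\{1,\,j\eta^8,\,(N-j)\eta^8\},\qquad a_k=1-\theta_k+\eta\theta_k,\qquad x_k=\big((-1)^ka_k,\ \theta_kv\big).$$

At $j=N$ these formulas give the first point of the next block. Block lengths are even, so every block starts at $(-1,0,0)$.

Let $x_0=(R,0,0)$, with $R\ge1$ to be chosen last. Put $G_0=(x_0-x_1)/2$ and $\varepsilon_0=1$, and for $k\ge1$ put

$$G_k=\frac{x_k-x_{k+1}}4,\qquad\varepsilon_k=\Big(1+\frac1k\Big)\eta^3,\qquad\tau_k=8\eta+\frac1{k+2}.$$

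Both $\varepsilon_k$ and $\tau_k$ decrease strictly to zero. Define $p^a(x_k,\varepsilon_k)=x_k-G_k$, and $p^a=p$ at all other arguments. Then $g^a(x_k,\varepsilon_k)=G_k$. Since $|\theta_{k+1}-\theta_k|\le\eta^8$, for $k\ge1$ we have

$$G_k=\big((-1)^ka_k/2,\,0,\,0\big)+O(\eta^4),\qquad\|G_k\|\ge\frac{a_k+a_{k+1}}4\ge\frac\eta2. \tag{11}$$

*The tolerances.* Let $k\ge1$. Since $\phi$ is positively homogeneous and 2-Lipschitz, (11) gives

$$F_k=f(x_k-G_k)+\tfrac12\|G_k\|^2=\tfrac14a_k^2+(1+\eta)\theta_k+O(\eta^4). \tag{12}$$

Put $\xi=v/\|v\|-b$. Then $\phi(w)\ge\xi^Tw$ for all $w$, with equality at $v$, and $\|\xi\|^2=2\phi(v)/\|v\|\le4\eta^4$. Replacing $\phi$ by this linear minorant in (2) gives

$$F(x_k)\ge\tfrac14a_k^2+(1+\eta)\theta_k-2\eta^4. \tag{13}$$

Thus $F_k-F(x_k)=O(\eta^4)$, and (3) holds. It also holds for $k=0$, where $F_0=(R^2+1)/4$ and $F(x_0)=R^2/4$.

For $k\ge1$ we have $\varepsilon_{k+1}<\varepsilon_k\le2\eta^3$, so the lower bound in (11) gives (6) and (7). For $k=0$, (7) holds because $\|G_0\|\ge1$.

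*The directions.* The first coordinate of $G_k$ alternates in sign. Its $w$-part is zero for $k=0$, and within each block it equals first $-\eta^8v/4$, then $0$, then $\eta^8v/4$. Hence $G_k^iG_{k+1}^i\le(G_k^i)^2$ for all $i$ and $k$.

Since $s_k$ is a negative multiple of $G_k$, it follows that $s_k^iy_k^i\ge2(s_k^i)^2$. Every quotient used in Step 4 is therefore at least $2=1/\kappa$ and is replaced by $\delta$. So $d_0=-G_0$ and $d_k=-2G_k$ for $k\ge1$. In both cases $x_k+\beta d_k=x_{k+1}$.

*The line search.* It remains to show that $\alpha=\beta$ satisfies (8). For $k\ge1$ this means $F_{k+1}+\|G_k\|^2\le J_k$. By (11) and (12),

$$F_{k+1}+\|G_k\|^2=\tfrac12a_k^2+(1+\eta)\theta_k+O(\eta^4)\le1+\eta+O(\eta^2), \tag{14}$$

because the main term is convex in $\theta_k\in[0,1]$, with endpoint values $1/2$ and $1+\eta+\eta^2/2$.

Since $\rho=1$, $J_k$ is the mean of the nonnegative numbers $F_0,\dots,F_k$. Suppose that $k$ lies beyond the first block. All but $O(\eta^2N)$ of the indices $l\le k$ have $\theta_l=1$. For such an index, in a block with parameter $\eta'\ge\eta$, (13) gives $F_l\ge1+\eta'$. At least $2^{-11}N$ of them lie in the preceding block, where $\eta'=2\eta$. Therefore

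$$\sum_{l=0}^k(F_l-1-\eta)\ge2^{-11}N\eta-O(\eta^2N)\ge2^{-12}N\eta.$$

As $k+1\le2N$, we get $J_k\ge1+\eta+2^{-13}\eta$. For large $m_0$ this exceeds the right side of (14), whatever the value of $R$.

Now choose $R$. For the finitely many $k$ in the first block, $J_k\ge F_0/(k+1)$, while the left side of (14) does not depend on $R$. For $k=0$, the test reads $F_1+(R+1)^2/8\le(R^2+1)/4$. All these tests hold when $R$ is large.

The sequence is thus a run of Algorithm 3. It returns infinitely often to $(-1,0,0)$, where $f=1/2>\min f$ and $\|g\|=1/2$. Both conclusions of Theorem 6(ii) fail.

## 5. Conclusions

The convergence of the algorithm follows from the upper bound (4) and a telescoping sum, with a short convexity argument when $\rho=1$. For an infinite run with $F$ bounded below, the gradients tend to zero and all accumulation points are optimal whenever $\rho<1$ or the iterates are bounded. A nonempty bounded solution set gives every assertion of [6, Theorem 8] for all $\rho\in[0,1]$, without (6) or a Hessian hypothesis. The examples show that these provisos cannot be omitted; we do not claim that they are the weakest possible.

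## References

[1] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms*, Springer, Berlin, 1993.

[2] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[3] L. Han, G. Yu, and L. Guan, "Multivariate spectral gradient method for unconstrained optimization," *Applied Mathematics and Computation*, vol. 201, pp. 621–630, 2008.

[4] G. Yuan and Z. Wei, "The Barzilai and Borwein gradient method with nonmonotone line search for nonsmooth convex optimization problems," *Mathematical Modelling and Analysis*, vol. 17, pp. 203–216, 2012.

[5] G. Yuan, Z. Wei, and G. Li, "A modified Polak-Ribière-Polyak conjugate gradient algorithm for nonsmooth convex programs," *Journal of Computational and Applied Mathematics*, vol. 255, pp. 86–96, 2014.

[6] Y. Hu, "Multivariate spectral gradient algorithm for nonsmooth convex optimization problems," *Mathematical Problems in Engineering*, 2015.

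[7] H. Zhang and W. W. Hager, "A nonmonotone line search technique and its application to unconstrained optimization," *SIAM Journal on Optimization*, vol. 14, pp. 1043–1056, 2004.

[8] M. Fukushima and L. Qi, "A globally and superlinearly convergent algorithm for nonsmooth convex minimization," *SIAM Journal on Optimization*, vol. 6, pp. 1106–1120, 1996.

[9] O. Devolder, F. Glineur, and Yu. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Mathematical Programming*, vol. 146, pp. 37–75, 2014.

[10] Y. Qian, T. Tao, S. Pan, and H. Qi, "Convergence of ZH-type nonmonotone descent method for Kurdyka-Łojasiewicz optimization problems," *SIAM Journal on Optimization*, vol. 35, pp. 1089–1109, 2025; arXiv:2406.05740.

[11] H. Lin, J. Mairal, and Z. Harchaoui, "An inexact variable metric proximal point algorithm for generic quasi-Newton acceleration," arXiv:1610.00960.

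[12] P. D. Khanh, B. S. Mordukhovich, and D. B. Tran, "A new inexact gradient descent method with applications to nonsmooth convex optimization," arXiv:2303.08785.
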